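# A Curvature Barrier for Mirror Descent and the Exact Rate of Exponentiated Gradient with Armijo Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponentiated gradient method with Armijo line search is known to converge for quantum state tomography, and experiments have suggested that it converges linearly. We determine its rate at non-degenerate rank-deficient solutions. The error is $O(k^{-2-2\lambda_1})$ from every initial point and $\Theta(k^{-2-2\lambda_1})$ from an open set of them. Here $\lambda_1$ is an explicit ratio of the curvature of the objective function to that of the constraint set. We then prove that changing the mirror map does not help. For every convex body, every Legendre function, and almost every non-degenerate problem whose solution lies on a curved part of the boundary, mirror descent cannot guarantee an exponent larger than $2+2\lambda_1$. The von Neumann entropy is therefore an optimal mirror map for density matrices, problem by problem.

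## 1 Introduction

Let $\mathcal X$ be a compact convex set with non-empty interior in a Euclidean space $\mathbb E$, and let $f$ be convex. The problem
$$f^\star=\min\{f(x)\mid x\in\mathcal X\}\tag{P}$$
is often solved by mirror descent:
$$x_{k+1}=\arg\min\{\alpha_k\langle\nabla f(x_k),x\rangle+D_h(x,x_k)\mid x\in\mathcal X\},\tag{1}$$
where $D_h(z,x):=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$. Li, Riofrío and Cevher [15] proved convergence of (1) with Armijo line search under a local relative smoothness condition. They were motivated by the following application.

**Example 1.** In maximum-likelihood *quantum state tomography* (QST), one minimizes
$$f_{\rm QST}(x):=-\sum_{i=1}^n\phi_i\log\operatorname{Tr}(M_ix)$$
over the set $\mathcal D$ of $d\times d$ density matrices, for weights $\phi_i>0$ and non-zero matrices $M_i\succeq0$. With the (negative) von Neumann entropy $h(x)=\operatorname{Tr}x\log x$, iteration (1) is the *exponentiated gradient* (EG) method [21],
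$$x_{k+1}\propto\exp(\log x_k-\alpha_k\nabla f(x_k)).$$

EG with Armijo line search was the fastest method in the experiments of [15], and its rate appeared to be linear. This leaves two questions. What is the actual rate? Would another function $h$ do better?

The rate is not linear, even for one qubit and seven measurement outcomes. Let $s_j:=\operatorname{Tr}(\sigma_jx)$, where $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices.

**Proposition 1.** *Consider the strongly convex QST objective*
$$f(x)=-3\log(1+s_1)-2\log(1+s_2)-\log(1+s_3)-\log(1-s_3).$$
*Run EG from $x_0=I/2$, with any Armijo parameters satisfying $\tau\le1/2$. Then $f(x_k)-f^\star=\Theta(k^{-14/5})$.*

The proof is in Appendix A. The parameters used for QST in [15] are covered.

The cause is the motion of eigenvectors. Near a rank-deficient solution, $\log x_k$ has a spectral gap of order $k$. The gap makes the unwanted eigenvalues of $x_k$ exponentially small, but it also divides every rotation of the leading eigenspace by $k$. We compute the resulting rate and show that the same obstruction affects every Legendre function.

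### 1.1 Related work

The guarantees for EG with Armijo line search in [14, 15] give convergence without a rate. A quantum version of Cover's method solves QST at the rate $O(\log d/k)$ [16]. Garber and Kaplan [12] obtained the rate $O(1/k)$ for a low-rank implementation of EG under strict complementarity.

Azizian et al. [2] bounded local rates of Bregman methods through the growth of $D_h$ near the solution, with finer results for linear constraints. Linear rates for the Shannon entropy appear in [2, 8]. The lower bound of Dragomir et al. [10] is a worst case over both $f$ and $h$. Our lower bound holds for each $h$ and almost every problem.

Two works on non-polyhedral sets are closest to ours. Pauwels [18] showed that a classical continuity condition on $D_h$ holds on a compact domain exactly when the domain is a polytope. Su, Vlatakis-Gkaragkounis and Xiong [20] proved lower bounds for optimistic matrix methods in quantum zero-sum games, and identified boundary curvature and eigenvector motion as obstacles to geometric convergence. To our knowledge, neither the exact exponent for (P) nor its optimality among all mirror maps was known.

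We use several established ideas: the view of mirror descent as gradient averaging [3], the power laws produced by step sizes of order $1/k$ [9], the asymptotic theory of perturbed linear recurrences [5], and the curvature term in second-order optimality conditions [7].

### 1.2 Contributions

We associate with (P) its *relative curvatures* $\lambda_1<\lambda_2<\cdots$, which do not depend on the algorithm. Theorem 1 classifies the rates of all EG trajectories in terms of them, and gives the sharp exponent $2+2\lambda_1$. Theorem 2 shows that this exponent is a barrier for all Legendre functions, on all compact convex sets. It needs no symmetry, second derivative, or boundary regularity of $h$.

## 2 Mirror Descent with Armijo Line Search

The following is assumed throughout.

**Assumption 1.** The function $f$ is closed and convex. Its domain is open and contains $\operatorname{int}\mathcal X$, and $f$ is $C^3$ on its domain.

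The level sets of $f$ in $\mathcal X$ are then compact subsets of $\operatorname{dom}f$. For a solution $x^\star$, we write
$$\Delta_k:=f(x_k)-f^\star,\qquad \xi_k:=x_k-x^\star,\qquad G_k:=\nabla f(x_k)-\nabla f(x^\star).$$
We regard $\mathcal D$ as a subset of its affine hull with the Frobenius norm. Gradients are then Hermitian matrices modulo multiples of $I$.

A closed convex function $h$ is *Legendre on $\mathcal X$* if $\operatorname{int}\mathcal X\subseteq\operatorname{dom}h\subseteq\mathcal X$, $h$ is differentiable and strictly convex on $\operatorname{int}\mathcal X$, and $\|\nabla h\|\to\infty$ at the boundary. In this case $\nabla h$ is a homeomorphism from $\operatorname{int}\mathcal X$ onto $\mathbb E$ with inverse $\nabla h^*$ [19, Theorem 26.5]. For $x_0\in\operatorname{int}\mathcal X$, iteration (1) becomes
$$\nabla h(x_{k+1})=\nabla h(x_k)-\alpha_k\nabla f(x_k).$$

Fix $\bar\alpha>0$ and $\theta,\tau\in(0,1)$. Armijo line search takes for $\alpha_k$ the first of $\bar\alpha,\theta\bar\alpha,\theta^2\bar\alpha,\dots$ for which
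$$f(x_{k+1})\le f(x_k)+\tau\langle\nabla f(x_k),x_{k+1}-x_k\rangle.\tag{2}$$
More generally, we call step sizes *admissible* if they lie in $(0,\bar\alpha]$ and satisfy (2). The next lemma is standard; compare [1, 15].

**Lemma 1.** *For admissible step sizes, $\Delta_k$ is non-increasing. If $h(x^\star)<\infty$, then*
$$\alpha_k\Delta_k\le D_h(x^\star,x_k)-D_h(x^\star,x_{k+1})+(\bar\alpha/\tau)(\Delta_k-\Delta_{k+1}).\tag{3}$$
*For EG with Armijo line search, $\Delta_k-\Delta_{k+1}\ge(\tau/\bar\alpha)\|x_{k+1}-x_k\|^2$, and the step sizes have a positive lower bound on each level set of $f$.*

*Proof.* Let $g=\nabla f(x_k)$ and $u=x_{k+1}-x_k$. By (1), $\langle g,u\rangle\le0$, which gives monotonicity. Convexity gives
$$\alpha_k\Delta_k\le\alpha_k\langle g,x_{k+1}-x^\star\rangle-\alpha_k\langle g,u\rangle.$$
Bounding the first term by the three-point inequality and the second by (2) yields (3).

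For EG and any trial step $\alpha$, the quantum Pinsker inequality [13] gives $\|u\|^2\le-\alpha\langle g,u\rangle$. This proves the decrease estimate and shows $\|u\|\le\alpha\|g\|$. For small $\alpha$, the trial point thus stays in a fixed neighborhood of the level set on which $\|\nabla^2f\|\le C$. It then passes (2) if $\alpha C\le2(1-\tau)$. ∎

## 3 Relative Curvature

Let $\Pi$ be the Euclidean projection onto $\mathcal X$. Call $\omega\in\mathbb E$ *regular* if $\Pi$ is $C^2$ near $\omega$ and its derivative has constant rank there. The derivative $A=\Pi'(\omega)$ is symmetric and $0\preceq A\preceq I$, because $\Pi$ and $I-\Pi$ are gradients of convex functions. Define
$$F:=\ker(I-A),\qquad N:=\ker A,\qquad R:=(F\oplus N)^\perp,\qquad \Sigma:=A(I-A)^{-1}\ \text{ on }R.$$
The three subspaces are the flat, normal and curved directions at $\Pi(\omega)$. We denote the orthogonal projections onto them by $P_F,P_N,P_R$.

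**Definition 1.** Let $x^\star$ solve (P), and set $\omega^\star:=x^\star-\nabla f(x^\star)$ and $H:=\nabla^2f(x^\star)$. The problem is *non-degenerate* if $\omega^\star$ is regular and $H$ is positive definite on $F$. It is *curved* if, in addition, $R\neq\{0\}$. Its *relative curvatures* $\lambda_1<\lambda_2<\cdots$ are then the distinct eigenvalues of
$$\Lambda:=Q\Sigma,\qquad Q:=H_{RR}-H_{RF}H_{FF}^{-1}H_{FR}.$$

On $R$ we use the norm $|w|:=\langle w,\Sigma w\rangle^{1/2}$. In the corresponding inner product, $\Lambda$ is self-adjoint and positive semi-definite. Let $P_i$ be its spectral projection for $\lambda_i$.

**Lemma 2.** *A non-degenerate problem satisfies $\|x-x^\star\|^2=O(f(x)-f^\star)$ on $\mathcal X$.*

*Proof.* Let $x=x^\star+\xi\in\mathcal X$. Then $\operatorname{dist}(\omega^\star+\xi,\mathcal X)\le\operatorname{dist}(\omega^\star,\mathcal X)$. At $\omega^\star$, half the squared distance has gradient $-\nabla f(x^\star)$ and Hessian $I-A$. Hence $\langle\nabla f(x^\star),\xi\rangle\ge\frac12\langle\xi,(I-A)\xi\rangle+o(\|\xi\|^2)$, and
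$$f(x)-f^\star\ge\tfrac12\langle\xi,(I-A+H)\xi\rangle+o(\|\xi\|^2).$$
The quadratic form is positive definite. Convexity and compactness extend the bound to $\mathcal X$. ∎

For $\mathcal X=\mathcal D$, let $Z:=\nabla f(x^\star)-\lambda_{\min}(\nabla f(x^\star))I$. Optimality means $Zx^\star=0$. *Strict complementarity* means that, in some orthonormal basis,
$$x^\star=\operatorname{diag}(p,0),\qquad Z=\operatorname{diag}(0,z),$$
with positive definite diagonal blocks $p$ and $z$ of sizes $r$ and $d-r$.

**Proposition 2.** *Under strict complementarity, $\omega^\star$ is regular. The space $F$ consists of the traceless matrices supported on the upper left block, and $R$ consists of the block off-diagonal matrices. The operator $\Sigma$ multiplies the entries coupling $p_i$ and $z_j$ by $p_i/z_j$.*

*Proof.* We have $\Pi(\omega)=(\omega-tI)_+$, where $t$ normalizes the trace. At $\omega^\star$, the matrix $\omega-tI=x^\star-Z$ is invertible, so $\Pi$ is analytic nearby. By the divided-difference formula [6, Chapter V], its derivative is the identity on $F$, multiplies the off-diagonal entries by $p_i/(p_i+z_j)$, and vanishes on the complement. The same description holds at nearby points. ∎

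**Example 2.** If $m_-I\preceq H\preceq m_+I$, then $Q$ obeys the same bounds. On $\mathcal D$, therefore,
$$m_-\,p_{\min}/z_{\max}\le\lambda_1\le m_+\,p_{\min}/z_{\max}.$$

**Example 3.** No problem on a polytope is curved. Every other semi-algebraic $\mathcal X$ has an open set of regular points with $R\ne\{0\}$. Indeed, its support function $\sigma$ is analytic on a dense open set with finitely many components, and is not piecewise linear. So $\nabla^2\sigma$ has constant positive rank on some open set. There, the identity $\Pi(\nu+\nabla\sigma(\nu))=\nabla\sigma(\nu)$ gives regularity and $R=\operatorname{range}\nabla^2\sigma(\nu)$.

## 4 Main Results

The first theorem gives the rate of EG. Let $J:F\to F$ be the derivative at $a=0$ of $a\mapsto e^{\log p+a}/\operatorname{Tr}e^{\log p+a}$. It is the inverse Hessian of the entropy on the optimal face. Let $L$ be the largest eigenvalue of $H_{FF}J$, with $L:=0$ if $r=1$.

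**Theorem 1.** *Let $\mathcal X=\mathcal D$. Suppose that strict complementarity holds with $r<d$, and that $H$ is positive definite on $F$. Then EG with Armijo line search has the following properties.*

1. *For every $x_0\succ0$, either $\Delta_k$ decays geometrically, or there is an $i$ such that*
$$\Delta_k=\Theta(k^{-2-2\lambda_i}),\qquad\|x_k-x^\star\|=\Theta(k^{-1-\lambda_i}).$$
2. *The second alternative holds with $i=1$ for all $x_0$ in a non-empty open set.*
3. *It holds with $i=1$ for almost every $x_0$, provided that $\bar\alpha L<2(1-\tau)$ and that $f$ is real analytic and finite at some rank-one density matrix.*

The function $f_{\rm QST}$ meets the last two conditions in Statement 3. The condition on $\bar\alpha$ is automatic when $x^\star$ is a pure state.

The second theorem concerns arbitrary sets and mirror maps.

**Theorem 2.** *Let $h$ be Legendre on $\mathcal X$. There is a Lebesgue null set $\Omega_h\subset\mathbb E$, depending only on $h$, with the following property. For every curved problem with $\omega^\star\notin\Omega_h$, all $\bar\alpha$ and $\tau$, and every $\mu>1+\lambda_1$, there is a non-empty open set of initial points from which every admissible sequence of step sizes gives*
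$$\limsup_{k\to\infty}k^{2\mu}\Delta_k=\infty.$$

Define the *exponent of $h$* on a problem as the supremum of those $t$ for which Armijo line search gives $\Delta_k=O(k^{-t})$ from every initial point.

**Corollary 1.** *In the setting of Theorem 1, the von Neumann entropy has exponent $2+2\lambda_1$. Any Legendre function $h$ on $\mathcal D$ has exponent at most $2+2\lambda_1$, unless $\omega^\star\in\Omega_h$.*

These rates are asymptotic, with constants depending on the problem and the initial point. They are compatible with the geometric decay seen in the short runs of [15].

## 5 Proof of Theorem 1

The step sizes need not converge, and the flat and curved directions interact. We handle the first difficulty using only sufficient decrease. For the second, we find a combination of dual coordinates from which the flat directions cancel.

Let $\ell:=\operatorname{diag}(\log p,0)$. Given $S>0$, every $x\succ0$ in $\mathcal D$ has a unique representation
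$$x=x_S(a,b,c)\propto\exp(\ell-SZ+a+b+c),\tag{4}$$
with $a\in F$, $b\in R$, and $c$ supported on the lower right block. Fix $S_0>0$, set $S_k:=S_0+\sum_{j<k}\alpha_j$, and write $x_k=x_{S_k}(a_k,b_k,c_k)$. Then
$$a_{k+1}=a_k-\alpha_kP_FG_k,\qquad b_{k+1}=b_k-\alpha_kP_RG_k,\qquad c_{k+1}=c_k+O(\alpha_k\|G_k\|).$$
By Lemma 1, $S_k=\Theta(k)$. The following perturbation estimates are proved in Appendix B.

**Lemma 3.** *There are $\varepsilon_0,\kappa>0$ such that the following hold when $S\ge1/\varepsilon_0$, $\|a\|\le\varepsilon_0$ and $\|b\|,\|c\|\le\varepsilon_0\sqrt S$. With $\xi=x_S(a,b,c)-x^\star$ and $E=e^{-\kappa S}$,*
$$P_F\xi=Ja+O(\|a\|^2+\|b\|^2/S+E),\tag{5}$$
$$P_R\xi=\Sigma b/S+O\big((\|\xi\|+S^{-1/2})\|b\|/S\big),\tag{6}$$
$$P_N\xi=O(\|b\|^2/S^2+E),\tag{7}$$
*and*
$$\begin{aligned}\partial_ax_S&=J+O(\|a\|+\|b\|/\sqrt S+E),\\ \partial_bx_S&=S^{-1}\big[\Sigma+O(\|a\|+\|b\|+S^{-1/2})\big],\\ \partial_cx_S&=O\big((\|b\|+\|b\|^2)/S^2+E\big).\end{aligned}\tag{8}$$

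Call an index $k$ *$\varepsilon$-close* if
$$S_k\ge\varepsilon^{-2},\qquad S_k\Delta_k\le\varepsilon^2,\qquad\|a_k\|\le\varepsilon,\qquad\|b_k\|,\|c_k\|\le\varepsilon\sqrt{S_k}.$$

**Lemma 4.** *Let $\varepsilon>0$.*

1. *On every trajectory, all large indices are $\varepsilon$-close.*
2. *Let $(b_0,c_0)$ range over a bounded set, and let $\|a_0\|\le1/S_0$. For large $S_0$, we have $\Delta_0=O(S_0^{-2})$, and all indices are $\varepsilon$-close.*

*Proof.* Since $\langle Z,\xi\rangle\ge0$, representation (4) gives
$$D_h(x^\star,x)\le h(x^\star)-h(x)+\|\ell+a+b+c\|\,\|\xi\|.\tag{9}$$
Below, limits are taken as $k\to\infty$ in the first case, and as $S_0\to\infty$ uniformly in $k$ in the second.

In the first case, (3) gives $\sum\alpha_k\Delta_k<\infty$, so monotonicity gives $S_k\Delta_k\to0$. In the second, (5)–(7) give $\xi_0=O(S_0^{-1})$ and $\Delta_0=\langle Z,P_N\xi_0\rangle+O(\|\xi_0\|^2)=O(S_0^{-2})$. By (3) and (9),
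$$S_k\Delta_k\le(S_0+\bar\alpha/\tau)\Delta_0+D_h(x^\star,x_0)\to0.$$

In both cases, Lemma 2 shows that $\xi_k$ and $G_k$ are $o(S_k^{-1/2})$. Hence $a_k,b_k,c_k$ are $o(\sqrt{S_k})$, and $D_h(x^\star,x_k)\to0$ by (9).

It remains to show $a_k\to0$. Let the subscript $11$ denote the upper left block. By operator concavity of the logarithm [6, Chapter V], $Y_k:=\log((x_k)_{11})-(\log x_k)_{11}\succeq0$. Moreover,
$$\operatorname{Tr}(pY_k)=D_h(x^\star,x_k)+\operatorname{Tr}p\big(\log((x_k)_{11})-\log p\big)\to0.$$
Thus $(\log x_k)_{11}\to\log p$, and $a_k\to0$. ∎

Define
$$w_k:=b_k-H_{RF}H_{FF}^{-1}a_k,\qquad q_k:=S_k^2\Delta_k+e^{-\kappa S_k/2}.$$

**Lemma 5.** *There are $\varepsilon,C>0$ and $\rho\in(0,1)$, independent of the trajectory, such that every $\varepsilon$-close index satisfies*
$$\big|w_{k+1}-(I-\alpha_k\Lambda/S_k)w_k\big|\le CS_k^{-3/2}(|w_k|+\sqrt{q_k}),\tag{10}$$
$$q_{k+1}\le\rho q_k+C|w_k|^2.\tag{11}$$

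*Proof.* We omit the index $k$. Implied constants do not depend on $\varepsilon$.

We have $\|\xi\|^2=O(\Delta)$ and $\|P_N\xi\|=O(\operatorname{Tr}x_{22})=O(\langle Z,\xi\rangle)=O(\Delta)$. Therefore
$$G=H(P_F\xi+P_R\xi)+O(\Delta),\qquad w_{k+1}=w-\alpha QP_R\xi+O(\Delta).$$
By (5) and (6),
$$\|a\|=O(\|\xi\|+\|b\|/\sqrt S+E),\qquad\|b\|=O(S\|\xi\|).\tag{12}$$
The first bound and the definition of $w$ give $\|b\|=O(|w|+\sqrt\Delta+E)$. Substituting $b=w+O(\|a\|)$ into (6), we obtain
$$P_R\xi=\Sigma w/S+O(S^{-3/2}|w|+\sqrt\Delta/S+E).$$
Since $\Delta\le\sqrt{\Delta/S}\le S^{-3/2}\sqrt q$, this proves (10).

By (6) and (7), $\Delta=O(\|P_F\xi\|^2+\|b\|^2/S^2+E)$. Also, $P_FG=H_{FF}P_F\xi+O(\|b\|/S+\Delta)$. Absorbing small multiples of $\Delta$, we get
$$\Delta=O(\|P_FG\|^2+|w|^2/S^2+E).$$
With $S$ held fixed, the next iterate is $x_S(a-\alpha P_FG,\,b-\alpha P_RG,\,c+O(1))$. Hence (8) and (12) give
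$$x_{k+1}-x_k=-\alpha JP_FG+O(\varepsilon\sqrt\Delta+E).$$
Combine the last two displays with Lemma 1 on the level set $\{\Delta\le1\}$. For small $\varepsilon$ and some $\kappa'>0$ independent of $\varepsilon$,
$$\Delta_{k+1}\le(1-\kappa')\Delta+O(|w|^2/S^2+E).$$
Now multiply by $S_{k+1}^2=(1+O(\varepsilon^2))S^2$. The term $e^{-\kappa S_k/2}$ decreases by a fixed factor at each step and dominates $S^2E$. This proves (11). ∎

### 5.1 Proof of Statements 1 and 2

Fix $M\ge2C/(1-\rho)$, and consider the condition
$$q_k\le M|w_k|^2.\tag{13}$$
If it holds at a close index, then
$$w_{k+1}=(I-\alpha_k\Lambda/S_k)w_k+O(S_k^{-3/2}|w_k|).\tag{14}$$
Once $S_k$ exceeds a threshold depending on $M$, it follows that $q_{k+1}\le(\rho M+C)|w_k|^2\le M|w_{k+1}|^2$. So (13) persists.

If (13) fails for all large $k$, then $q_{k+1}\le(\rho+C/M)q_k$, and $\Delta_k$ decays geometrically.

Otherwise, (13) and (14) hold for all $k\ge k_0$. Then $w_k$ is non-zero and bounded, and $|w_k|\ge k^{-C'}$ eventually, for some $C'$. By (12), $|w_k|=O(k\|\xi_k\|+e^{-\kappa S_k})$. Together with (13) and Lemma 2, this gives
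$$\|\xi_k\|=\Theta(|w_k|/k),\qquad\Delta_k=\Theta(|w_k|^2/k^2).$$

Let $\pi_k(\lambda):=\prod_{j=k_0}^{k-1}(1-\alpha_j\lambda/S_j)=\Theta(k^{-\lambda})$. Suppose that $w_k=O(k^{-t})$, which is true for $t=0$. By (14), the increments of $P_iw_k/\pi_k(\lambda_i)$ are $O(k^{\lambda_i-t-3/2})$. Summing them gives vectors $C_i\in\operatorname{range}P_i$ with
$$w_k=\sum_{i:\ \lambda_i<t+1/4}C_i\pi_k(\lambda_i)+O(k^{-t-1/4}).$$
If all $C_i$ vanish, replace $t$ by $t+1/4$. The polynomial lower bound on $|w_k|$ forces this process to stop. Then $|w_k|=\Theta(k^{-\lambda_i})$ for the least $i$ with $C_i\neq0$. This proves Statement 1.

For Statement 2, let $w^\circ$ be a unit eigenvector of $\Lambda$ for $\lambda_1$. Take $x_0$ near $x_{S_0}(0,w^\circ,0)$ with $S_0$ large. By Lemma 4, all indices are close and $q_0=O(1)$. Choosing $M$ large and then $S_0$ large, we have (13) and (14) from $k_0=0$ on. The operators $(I-\alpha_k\Lambda/S_k)/(1-\alpha_k\lambda_1/S_k)$ are non-expansive and fix $w^\circ$. Hence
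$$|w_k/\pi_k(\lambda_1)-w^\circ|\le|w_0-w^\circ|+O(S_0^{-1/2})\le1/2$$
for all $k$, and $|w_k|=\Theta(k^{-\lambda_1})$. ∎

### 5.2 Proof of Statement 3

Let $\Gamma(y):=e^y/\operatorname{Tr}e^y$. In the variable $y_k=\log x_k$, an EG step is $T_\alpha(y):=y-\alpha\nabla f(\Gamma(y))$.

*The step size is eventually $\bar\alpha$.* Let $g=\nabla f(x_k)$. The trial displacement is $u=-\bar\alpha\bar Jg$, where $\bar J\succeq0$ is the average of $\Gamma'$ over the trial segment. By (8) and Lemma 4, $\bar J\to JP_F$ and $u\to0$. Therefore
$$f(x_k+u)-f(x_k)-\langle g,u\rangle\le\tfrac12\bar\alpha^2(L+o(1))\langle g,\bar Jg\rangle\le-(1-\tau)\langle g,u\rangle$$
for large $k$, which is (2).

*Reduction to a late time.* The Jacobian determinant of $T_\alpha$ is analytic. It tends to one along $y=t\psi$ as $t\to\infty$, where $\psi\in\operatorname{dom}f$ is a rank-one density matrix, because $\Gamma'(t\psi)\to0$. So preimages of null sets under $T_\alpha$ are null.

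Fix $\gamma\in(0,1/2]$, with $\lambda_1+\gamma<\lambda_2$ if $\lambda_2$ exists. Let $B_K$ be the closed set of those $y_K$ whose orbit under $T_{\bar\alpha}$, written in the coordinates (4) with $S_k=\bar\alpha k$, satisfies
$$\|a_k\|+\|b_k\|\le k^{-\lambda_1-\gamma},\qquad\|c_k\|\le k^{1/4},\qquad k\ge K.\tag{15}$$
Consider a trajectory that does not have the rate for $i=1$. By Statement 1 and (12), it has $y_K\in B_K$ for all large $K$. There are only countably many finite sequences of trial steps, so it suffices to show that $B_K$ is null for large $K$. By Fubini's theorem, it is enough that each line parallel to $w^\circ$ meets $B_K$ at most once.

*Comparison of two orbits.* Suppose that two points of $B_K$ differ by $tw^\circ$ with $t>0$, and let $\delta$ denote differences between their orbits. By (8) and (15),
$$\delta G_k=H\big(J\delta a_k+\Sigma\,\delta w_k/S_k\big)+O(\eta_k),$$
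where $\eta_k:=k^{-\gamma}(\|\delta a_k\|+|\delta w_k|/k)+k^{-2-\lambda_1}\|\delta c_k\|$. Consequently,
$$\begin{aligned}\delta a_{k+1}&=(I-\bar\alpha H_{FF}J)\delta a_k+O(|\delta w_k|/k+\eta_k),\\ \delta w_{k+1}&=(I-\Lambda/k)\delta w_k+O(\eta_k),\\ \delta c_{k+1}&=\delta c_k+O(\|\delta a_k\|+|\delta w_k|/k+\eta_k).\end{aligned}$$
Since $\bar\alpha L<2$, the operator in the first line is a strict contraction in the norm $\|a\|_J:=\langle a,Ja\rangle^{1/2}$.

Put $\pi_k:=t\prod_{j=K}^{k-1}(1-\lambda_1/j)=\Theta(t(K/k)^{\lambda_1})$. For a large constant $C_1$ and then large $K$, we claim that
$$\|\delta a_k\|_J\le C_1\pi_k/k,\qquad|\delta w_k/\pi_k-w^\circ|\le1/2,\qquad\|\delta c_k\|\le k^{\lambda_1+1/2}\pi_k.$$
Argue by induction. The three bounds imply $\eta_k=O(C_1k^{-1-\gamma}\pi_k)$. The contraction then preserves the first bound. The accumulated error in the second is $O(C_1K^{-\gamma})$. The accumulated change of $\delta c$ is $O(C_1t\log k)$, which preserves the third.

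Thus $|\delta w_k|=\Theta(k^{-\lambda_1})$, contradicting (15). ∎

## 6 Proof of Theorem 2

For a general $h$, there is no formula to expand. Instead, we show that one fast trajectory forces an inequality on $h$. At almost every point where this inequality holds, it determines the mirror map to first order. That information suffices to construct slow trajectories.

We may assume that $\mu$ is rational. The regular points are covered by countably many small balls, so we work in one ball $\mathcal B$, of diameter at most one, on which $\Pi'$ has rank $q\ge1$. Write $x_\omega:=\Pi(\omega)$ and $\nu_\omega:=\omega-x_\omega$. Let $P_\omega$ be the orthogonal projection onto the range of $\Pi'(\omega)$. The constant rank theorem, applied on a slightly larger ball, gives the following.

- **(F1)** The points $x_\omega$ lie on a $q$-dimensional $C^2$ manifold with tangent spaces $\operatorname{range}P_\omega$. It has a bi-Lipschitz $C^2$ parametrization $\Phi$, and $\Phi^{-1}\circ\Pi$ is a submersion. The map $\omega\mapsto P_\omega$ is Lipschitz.
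- **(F2)** We have $\langle\nu_\omega,x_{\omega'}-x_\omega\rangle=O(\|x_{\omega'}-x_\omega\|^2)$, because $P_\omega\nu_\omega=0$.
- **(F3)** There is $\delta_0>0$ such that $\nu_\omega+u$ lies in the normal cone of $\mathcal X$ at $x_\omega$ whenever $P_\omega u=0$ and $\|u\|\le\delta_0$.

To see (F3), note that $\Pi^{-1}(x_\omega)$ is a translate of the normal cone. Inside the larger ball it is convex, relatively closed, and a submanifold without boundary. It therefore coincides there with $\omega+\ker P_\omega$.

For an integer $K$, call $(\omega,b)\in\mathcal B\times\mathbb E$ a *$K$-pair* if $\|b\|\le K$, $h(x_\omega)<\infty$, and
$$h(z)\ge h(x_\omega)+\langle S\nu_\omega+b,z-x_\omega\rangle-KS^{1-\mu}\big(\|z-x_\omega\|+S^{-\mu}\big)\tag{16}$$
for all $z\in\mathcal X$ and $S\ge1$. This notion does not involve $f$.

### 6.1 Consequences of a fast trajectory

**Lemma 6.** *If an admissible trajectory of a curved problem with $\omega^\star\in\mathcal B$ has $\Delta_k=O(k^{-2\mu})$, then $(\omega^\star,b)$ is a $K$-pair for some $b$ and $K$.*

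*Proof.* Let $\nu=-\nabla f(x^\star)$, $y_k=\nabla h(x_k)$ and $S_k=\sum_{j<k}\alpha_j\le\bar\alpha k$. The iterates approach the boundary point $x^\star$, so $S_k\to\infty$. By Lemma 2, $G_k=O(k^{-\mu})$. Hence $y_k=S_k\nu+b+O(k^{1-\mu})$ for some $b$.

Let $l_k:=\langle y_k,x^\star\rangle-h^*(y_k)=h(x_k)-\langle y_k,\xi_k\rangle$. By convexity of $h^*$, the increment $l_{k+1}-l_k$ lies between $\alpha_k\langle\nabla f(x_k),\xi_{k+1}\rangle$ and $\alpha_k\langle\nabla f(x_k),\xi_k\rangle$. Both are $O(\Delta_k)$, by Lemma 2 and $0\le-\langle\nu,\xi_k\rangle\le\Delta_k$. So $l_k=l_\infty+O(k^{1-2\mu})$.

Since $\langle y_k,\xi_k\rangle\to0$, we have $h(x_k)\to l_\infty$. Lower semi-continuity and $l_k\le h(x^\star)$ now give $l_\infty=h(x^\star)$.

The inequality $h(z)\ge l_k+\langle y_k,z-x^\star\rangle$ thus yields (16) for $S=S_k$. It extends to large $S\in[S_k,S_{k+1}]$ because $\langle\nu,z-x^\star\rangle\le0$. Enlarging $K$ covers bounded $S$. ∎

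**Lemma 7.** *For each $K$ and almost every $\omega$, every $K$-pair $(\omega,b)$ has the following property. Given $\mu'\in(1,\mu)$ and $\varepsilon>0$, there is $\delta>0$ such that, if*
$$\nabla h(x)=S\nu_\omega+b+v,\qquad\xi=x-x_\omega,\qquad S\ge1/\delta,\qquad\|\xi\|+\|v\|/S\le\delta,$$
*then*
$$\|\xi-\Pi'(\omega)(\xi+v/S)\|\le\varepsilon(\varrho+S^{-\mu'}),\qquad\varrho:=\|\xi\|+\|P_\omega v\|/S.\tag{17}$$

*Proof.* Let $\mathcal G$ be the set of those $\omega$ that belong to a $K$-pair. In (16), take $z=x_{\omega'}\neq x_\omega$ and $S=\|z-x_\omega\|^{-1/\mu}$. By (F2),
$$h(x_{\omega'})\ge h(x_\omega)+\langle b,x_{\omega'}-x_\omega\rangle-O(\|x_{\omega'}-x_\omega\|^{2-1/\mu}).$$
Apply Lemma 8 in Appendix C to $h\circ\Phi$, with the vectors $g=(\Phi')^\top b$. By (F1), for almost every $\omega\in\mathcal G$ and every $\gamma\in(0,1-1/\mu)$, all $K$-pairs $(\omega',b')$ with $\omega'$ near $\omega$ satisfy
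$$\|P_{\omega'}(b'-b)\|=O(\|\omega'-\omega\|^\gamma).$$
The Lebesgue density theorem, applied to the closure of $\mathcal G$, also gives $\operatorname{dist}(\omega+u,\mathcal G)=o(\|u\|)$ for almost every $\omega\in\mathcal G$. Fix $\omega$ with both properties, and choose $\gamma>1-1/\mu'$.

Below, $o(\cdot)$ refers to $\delta\to0$. Choose a $K$-pair $(\omega',b')$ with
$$\omega'=\omega+\xi+P_\omega v/S+o(\varrho),$$
and write $x'=x_{\omega'}$ and $\nu'=\nu_{\omega'}$. Since $\omega+\xi=x+\nu_\omega$, we have
$$\nabla h(x)=S\nu'+b'+S(x'-x)+u+o(S\varrho),\qquad u:=(I-P_\omega)v+b-b'.$$
Here $\|u\|=O(\delta S)$ and $\|P_{\omega'}u\|=O(\delta S\varrho+\varrho^\gamma)$.

Apply (16) to $(\omega',b')$, with $z=x$ and with $S/2$ in place of $S$. Add the inequality $h(x')\ge h(x)+\langle\nabla h(x),x'-x\rangle$. Writing $t=\|x'-x\|$, we get
$$St^2+\big\langle\tfrac S2\nu'+(I-P_{\omega'})u,\;x'-x\big\rangle\le\big(o(S\varrho)+O(\varrho^\gamma+S^{1-\mu})\big)t+O(S^{1-2\mu}).$$
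The inner product is non-negative by (F3). Hence
$$t=o(\varrho)+O(\varrho^\gamma/S+S^{-\mu})=o(\varrho+S^{-\mu'}),$$
where we used $\varrho^\gamma/S\le S^{\mu'(1-\gamma)-1}(\varrho+S^{-\mu'})$. Finally, $x'-x_\omega=\Pi'(\omega)(\xi+v/S)+o(\varrho)$. ∎

### 6.2 Construction of slow trajectories

Let $\Omega_h$ be the union of the exceptional sets of Lemma 7 over all balls, all rational $\mu>1$, and all $K$. Consider a curved problem with $\omega^\star\notin\Omega_h$.

If $\omega^\star$ belongs to no $K$-pair, Lemma 6 gives the conclusion for every initial point. So let $(\omega^\star,b)$ be a $K$-pair, and fix $\mu'\in(1+\lambda_1,\mu)$. We may assume $\sum\alpha_k=\infty$, since otherwise the iterates converge to an interior point and $\Delta_k\not\to0$.

Write $\nu=-\nabla f(x^\star)$ and $P=P_F+P_R$, and define
$$S_k:=S_0+\sum_{j<k}\alpha_j,\qquad v_k:=\nabla h(x_k)-S_k\nu-b,\qquad w_k:=P_Rv_k-H_{RF}H_{FF}^{-1}P_Fv_k.$$
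Then $v_{k+1}=v_k-\alpha_kG_k$. We will choose $M$ large, then $\varepsilon$ with $\varepsilon M$ small, then $\delta\le\varepsilon$ from Lemma 7, and finally $S_0$ large. Implied constants do not depend on these choices.

Omitting indices, (16) with $S/2$ gives
$$0\le D_h(x^\star,x)\le\langle S\nu/2+v,\xi\rangle+O(S^{1-\mu})(\|\xi\|+S^{-\mu}).\tag{18}$$
When Lemma 7 applies, projecting (17) onto $N$, $R$ and $F$ gives
$$\|P_N\xi\|+\|P_R\xi-\Sigma w/S\|+\|P_Fv\|/S=O\big(\varepsilon(\varrho+S^{-\mu'})\big).\tag{19}$$
Since $G=H\xi+O(\|\xi\|^2)$, it follows that
$$w_{j+1}=(I-\alpha_j\Lambda/S_j)w_j+O\big(\alpha_j\varepsilon(\varrho_j+S_j^{-\mu'})\big).\tag{20}$$

Call an index $k$ *slow* if $m=|P_1w_k|$ and $S=S_k$ satisfy
$$\text{(i) }|w_k-P_1w_k|\le m,\qquad\text{(ii) }S^{1-\mu'}\le m\le\sqrt S,$$
$$\text{(iii) }\sqrt{\Delta_k}\le Mm/S,\qquad\text{(iv) }\|v_k\|\le M^2\sqrt S.$$

*The index $0$ is slow on an open set.* Let $w^\circ$ be a unit eigenvector for $\lambda_1$, and let $u\in R$ solve $(I-A)u=w^\circ$. Let $x_0$ minimize
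$$h(z)-\langle S_0\nu+b+u,z\rangle+\tfrac12S_0\|z-x^\star\|^2.$$
The minimizer is interior because $h$ is Legendre, and $v_0=u-S_0\xi_0$. By (18),
$$S_0\|\xi_0\|^2-\tfrac12S_0\langle\nu,\xi_0\rangle=O(\|\xi_0\|+1/S_0).$$
Both terms on the left are non-negative. Hence $\xi_0=O(S_0^{-1})$, $\Delta_0=O(S_0^{-2})$ and $v_0=O(1)$. Now (17) gives $S_0\xi_0=Au+O(\varepsilon)$, so $v_0=w^\circ+O(\varepsilon)$. Conditions (i)–(iv) hold strictly, and therefore also at nearby initial points.

*Slow indices recur.* Let $k$ be slow, and let $l$ be the first index with $S_l\ge2S$. For $k\le j\le l$, monotonicity of $\Delta_j$ and Lemma 2 give
$$\|\xi_j\|=O(Mm/S),\qquad\|v_j-v_k\|=O(Mm).$$
By (ii) and (iv), Lemma 7 applies throughout this range. Also, $\|v_l\|\le(M^2+O(M))\sqrt S$, so (iv) holds at $l$.

At the index $k$, (19) gives $\|P_Fv_k\|=O(\varepsilon Mm+\varepsilon\|Pv_k\|)$. Since $\|Pv_k\|=O(m+\|P_Fv_k\|)$, we get $\|Pv_k\|=O(m)$. Thus $\varrho_j+S_j^{-\mu'}=O(Mm/S)$ throughout the range. Iterating (20), whose linear parts are non-expansive, yields
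$$w_l=2^{-\Lambda}w_k+O\big((\varepsilon M+1/S)m\big).$$
We have $2^{-\lambda_i}<2^{-\lambda_1}$ for $i>1$, and $2^{1-\mu'}<2^{-\lambda_1}<\sqrt2$. So (i) and (ii) hold at $l$, and $|P_1w_l|=\Theta(m)$.

By (F3), $\langle S\nu/2+v_k,\xi_k\rangle\le\langle Pv_k,\xi_k\rangle$. Then (18) and $S^{1-\mu}\le m$ give $D_h(x^\star,x_k)=O(Mm^2/S)$. Summing (3), we obtain
$$S\Delta_l\le D_h(x^\star,x_k)+(\bar\alpha/\tau)\Delta_k=O(Mm^2/S).$$
Hence $\sqrt{\Delta_l}=O(\sqrt M\,|P_1w_l|/S_l)$, which is (iii) for large $M$.

*Conclusion.* There are infinitely many slow indices. At each of them, (19) gives $P_R\xi_k=\Sigma w_k/S+O(\varepsilon Mm/S)$. By (ii), $\|\xi_k\|$ is then at least a constant multiple of $S_k^{-\mu'}$. Since $S_k\le S_0+\bar\alpha k$ and $\mu'<\mu$, Lemma 2 completes the proof. ∎

## 7 Consequences for Quantum State Tomography

The hypotheses of both theorems hold for almost all data whose estimate is rank-deficient.

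**Proposition 3.** *Suppose that the matrices $M_i$ span the Hermitian matrices, and that $\sum_i\phi_i=1$. Let $h$ be Legendre on $\mathcal D$. For almost every $\phi$, the problem is strictly complementary, $H$ is positive definite, $\omega^\star\notin\Omega_h$, and $L\le1$.*

*Proof.* The spanning condition makes $H$ positive definite. The optimality condition reads
$$\sum_it_iM_i=I-Z,\qquad\phi_i=t_i\operatorname{Tr}(M_ix^\star).$$
Both $x^\star$ and $Z$ are locally Lipschitz functions of $\omega^\star$, which has $d^2-1$ coordinates. The first equation leaves $n-d^2$ free linear parameters in $t$. So $\phi$ is a locally Lipschitz function of these $n-1$ variables, and a null set of $\omega^\star$ accounts for a null set of $\phi$.

This applies to $\Omega_h$. It also applies to the failure of strict complementarity, which forces the decreasingly ordered eigenvalues of $\omega^\star$ to satisfy $\sum_{i\le r}(\omega_i-\omega_{r+1})=1$.

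Finally, the compressions of the matrices $t_iM_i$ to the range of $x^\star$ sum to the identity. They form a measurement whose Fisher information at $x^\star$ is $H_{FF}$. Measurements do not increase relative entropy [17], and expanding this inequality to second order gives $H_{FF}\preceq J^{-1}$. ∎

Thus, if $\bar\alpha<2(1-\tau)$, EG has the rate $\Theta(k^{-2-2\lambda_1})$ for almost all such data and almost all initial points. By Example 2, the exponent is close to $2$ when $\|H\|\,p_{\min}$ is small compared with $z_{\max}$.

The barrier is caused by the blow-up of $\nabla h$ at the boundary. The shifted entropy $h(x)=\operatorname{Tr}(x+I/d)\log(x+I/d)$, of the kind used in [4], is not Legendre on $\mathcal D$. Its iteration is
$$x_{k+1}=\big[t\exp\big(\log(x_k+I/d)-\alpha_k\nabla f(x_k)\big)-I/d\big]_+,$$
where $t>0$ normalizes the trace. As for EG, each trial step needs one eigendecomposition. The standard quadratic growth argument (compare [11]) applies to it.

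**Proposition 4.** *With Armijo line search, this iteration converges linearly on every non-degenerate problem on $\mathcal D$.*

*Proof.* The shifted entropy is strongly convex and has a Lipschitz gradient on $\mathcal D$. The proof of Lemma 1 therefore gives (3) and a positive lower bound on the step sizes. By Lemma 2, $D_h(x^\star,x_k)=O(\Delta_k)$. Hence $D_h(x^\star,x_k)+(\bar\alpha/\tau)\Delta_k$ contracts by a fixed factor at each step. ∎

## A Proof of Proposition 1

In the coordinates $s$, the set $\mathcal D$ is the unit ball. At $s^\star=(4/5,3/5,0)$ we have $-\nabla f=(25/12)s^\star$, so $s^\star$ is the solution and is strictly complementary.

Let $t=(3/5,-4/5,0)$. On the tangent plane, the Hessian has eigenvalue $5/6$ along $t$ and $2$ along the third axis, and $\Sigma=(12/25)I$. Thus $\lambda_1=2/5$ and $\lambda_2=24/25$.

EG takes the form
$$y_0=0,\qquad y_{k+1}=y_k-\alpha_k\nabla f(s(y_k)),\qquad s(y)=\tanh(\|y\|)\,y/\|y\|.$$
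The third coordinate of $y_k$ stays zero, and the first two increase.

The first trial step is accepted, since $\log(1+u)\ge u/2$ on $[0,1]$. On all later trial segments, $\|y\|\ge\bar\alpha\sqrt{13}$ and $0\preceq s'(y)\preceq I/\|y\|$. A trial displacement $u$ of $s$ therefore satisfies $\|u\|^2\le-\langle\nabla f,u\rangle/\sqrt{13}$. The Hessian of $f$ is at most $3I$ on the quadrant containing the iterates, and $3/(2\sqrt{13})<1/2$. So $\alpha_k=\bar\alpha$ for all $k$.

Let $w_k=\langle y_k,t\rangle$, so that $w_1=\bar\alpha/5$. With $s=s(y_k)$, direct calculation gives
$$w_{k+1}-w_k=\bar\alpha\,\frac{1-\langle s,s^\star\rangle-12\langle s,t\rangle}{5(1+s_1)(1+s_2)}\ge-\gamma_kw_k,\qquad\gamma_k:=\frac{12\bar\alpha\|s\|}{5\|y_k\|(1+s_1)(1+s_2)}.$$
Here $\gamma_k\le12/(5\sqrt{13})<1$. Since $s\to s^\star$ and $\|y_k\|/k\to25\bar\alpha/12$, we have $k\gamma_k\to2/5$. Hence $w_k\ge k^{-2/5-o(1)}$, and
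$$\|s-s^\star\|\ge\langle s,t\rangle\ge k^{-7/5-o(1)}.$$
The only alternative in Statement 1 of Theorem 1 compatible with this bound is $i=1$. ∎

## B Proof of Lemma 3

The matrix $x$ commutes with $y=\ell-SZ+a+b+c$. The lower left block of this identity is
$$(Sz-c)x_{21}+x_{21}(\log p+a)=b_{21}x_{11}-x_{22}b_{21}.\tag{21}$$
The left side is $Szx_{21}+O(\sqrt S\|x_{21}\|)$, and the right side is $b_{21}p+O(\|b\|\|\xi\|)$. This proves (6).

Put $s=S^{-1/2}$, $\beta=sb$ and $\zeta=Z-s^2c$. Then $y=B/s^2$, where $B=-\zeta+s\beta+s^2(\ell+a)$. Treat $(s,a,\beta,\zeta)$ as independent variables near $(0,0,0,Z)$.

The spectral projection $P$ of $B$ for its $r$ eigenvalues near zero is analytic. The matrix $BP=PBP$ and its first derivative in $s$ vanish at $s=0$, because $\beta$ is block off-diagonal. Hence $BP/s^2$ is analytic, and so is
$$X:=e^{BP/s^2}P\big/\operatorname{Tr}(e^{BP/s^2}P).$$
The omitted part of the exponential is $e^y(I-P)=(2\pi i)^{-1}\oint e^{St}(t-B)^{-1}\,dt$, over a fixed contour in the left half-plane. So $x-X$ and its first derivatives in $(a,b,c)$ are $O(e^{-\kappa S})$.

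Conjugation by $\operatorname{diag}(I,-I)$ shows that the diagonal blocks of $X$ are even in $\beta$, and the off-diagonal blocks are odd. The latter vanish at $s=0$. Since $X$ has rank $r$, we also have $X_{22}=X_{21}X_{11}^{-1}X_{12}$. Therefore
$$X=x^\star+U+sV+s^2W,$$
with analytic maps $U,V,W$ taking values in $F,R,N$ and satisfying the following.

- At $\beta=0$, $U$ equals a function $U_0(a)=Ja+O(\|a\|^2)$ of $a$ alone, and $V=0$.
- Both $U-U_0$ and $W$ vanish to second order at $\beta=0$.
- At $(0,0,0,Z)$, we have $\partial_\beta V=\Sigma$, by (21) applied to $X$.

These facts give (5) and (7). They also give (8), since $\partial_b=s\,\partial_\beta$, $\partial_c=-s^2\partial_\zeta$ and $\|\zeta-Z\|=O(s)$. ∎

## C An Auxiliary Lemma for Theorem 2

The following lemma, in the spirit of Alexandrov's theorem, turns a one-sided estimate into Hölder continuity almost everywhere.

**Lemma 8.** *Let $\mathcal P\subset\mathbb R^q\times\mathbb R^q$ be bounded, and let $1<\beta<2$. Suppose that a real function $\psi$ satisfies*
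$$\psi(t')\ge\psi(t)+\langle g,t'-t\rangle-C\|t'-t\|^\beta\qquad\text{for all }(t,g),(t',g')\in\mathcal P.$$
*Then, for every $(t,g)\in\mathcal P$ with $t$ outside a null set and every $\gamma\in(0,\beta-1)$, we have $\|g'-g\|=O(\|t'-t\|^\gamma)$ for all $(t',g')\in\mathcal P$ with $t'$ near $t$.*

*Proof.* It suffices to treat one rational $\gamma$. Define
$$\Psi(s):=\sup_{(t,g)\in\mathcal P}\big[\psi(t)+\langle g,s-t\rangle-C\|s-t\|^\beta\big].$$
This function is locally Lipschitz, and $\Psi(t)=\psi(t)$ for $(t,g)\in\mathcal P$. The gradient of $\|\cdot\|^\beta$ is $(\beta-1)$-Hölder, so
$$\Psi(s+u)+\Psi(s-u)-2\Psi(s)\ge-2C'\|u\|^\beta.$$
Let $\Psi_\delta(s)$ be the mean of $\Psi$ over the ball of radius $\delta$ about $s$. Then $V_\delta:=\Psi_\delta-\Psi+C'\delta^\beta\ge0$. For any smooth compactly supported $\chi\ge0$,
$$\int\chi V_\delta=\int(\chi_\delta-\chi)\Psi+O(\delta^\beta)=O(\delta^\beta).$$
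Thus $\sum_j2^{j(1+\gamma)}V_{2^{-j}}$ is locally integrable. For almost every $t$, it follows that $V_\delta(t)=O(\delta^{1+\gamma})$ along dyadic $\delta$.

Fix such a $t$ with $(t,g)\in\mathcal P$. On the ball of radius $\delta$ about $t$, the function
$$\Psi(s)-\psi(t)-\langle g,s-t\rangle+2C\delta^\beta$$
is non-negative and has mean $O(\delta^{1+\gamma})$. If $(t',g')\in\mathcal P$ and $\|t'-t\|\le\delta/2$, this function is at least $\langle g'-g,s-t'\rangle_+$ on the ball of radius $\delta/2$ about $t'$. Averaging over that ball gives $\delta\|g'-g\|=O(\delta^{1+\gamma})$. Take $\delta$ comparable to $\|t'-t\|$, or let $\delta\to0$ if $t'=t$. ∎
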